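# The cost of discarding signs in heritability estimation from summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** LD score regression and GWASH use the association scores only through their squares. We ask what this costs when any function of the squares is allowed. We consider the polygenic model with $n$ subjects, $m$ Gaussian predictors, Gaussian errors and a known population LD matrix. For Gaussian effects, heritability can be estimated consistently from the $\chi^2$-statistics for every weakly correlated sequence of LD matrices if and only if $n/m^{3/4}\to\infty$. With the signs, the threshold is $m^{1/2}$. If the distribution of the effects is unknown, consistent estimation from the $\chi^2$-statistics can be impossible even when $n$ is of order $m$ and the LD scores and the kurtosis are bounded.

## 1 Introduction

**Motivation.**

- LDSC regression (Bulik-Sullivan et al., 2015) and GWASH (Schwartzman et al., 2019) estimate the heritability, or fraction of variance explained (FVE), from the $\chi^2$-statistics $u_j^2$. The signs of the scores $u_j$ are discarded.
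- The working notes that prompted this paper, and Azriel et al. (2025), show that the usual definitions of the FVE agree in the limit under two conditions: weak correlation, $\mathrm{tr}(\Sigma^2)/m^2\to0$, and distributed effects, $m\mathrm E(\beta_j^4)\to0$.
- The consistency theorems need more. For GWASH, Azriel et al. (2025) assume, among other things, a convergent mean LD score and $\mathrm{tr}(\Sigma^4)/m^2\to0$. For LDSC, Jiang et al. (2023) assume local dependence, and Xue and Zhao (2023) assume a block-diagonal $\Sigma$ with bounded eigenvalues.
- Methods that use signed scores and the whole LD matrix are more precise than LDSC (Ning et al., 2020; Song et al., 2022). Such comparisons do not tell whether the loss comes from the regression or from the squaring.

**This work.** We study all functions of the $\chi^2$-statistics at once. We know of no earlier study of their limits. Throughout, predictors and errors are Gaussian and $\Sigma$ is known. These assumptions are stronger than those of Azriel et al. (2025), while our assumption on the dependence is much weaker.

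**Summary of contributions.**

- For Gaussian effects, weak correlation alone guarantees a consistent estimator based on the $\chi^2$-statistics exactly when $n/m^{3/4}\to\infty$ (Theorem 1). Signed scores need only $n/m^{1/2}\to\infty$.
- In general the estimator must be nonlinear. There is an LD matrix, with all LD scores below 2, for which no fixed weighting of the $\chi^2$-statistics is consistent when $\sqrt m\le n=O(m)$ (Theorem 2).
- For that matrix and those sample sizes, no function of the $\chi^2$-statistics is consistent for all effect distributions with kurtosis at most 3. For unknown scale mixtures of normals, $n=O(m^{1-c})$ is insufficient for every $c>0$ (Theorem 2). A simple signed estimator is consistent in both cases once $n/\sqrt m\to\infty$.

The exponent $3/4$ comes from the fourth-root rate for the variance of a symmetric two-component normal mixture (see Dwivedi et al., 2020). The main work is to prove that no weakly correlated LD matrix forces a larger exponent.

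## 2 Model and main result

Consider the model

$$y=X\beta+\varepsilon,\qquad \beta=hg/\sqrt m,\qquad 0\le h\le1. \tag{1}$$

The $n$ rows of $X$ are iid $N(0,\Sigma)$, where $\Sigma$ is a known, possibly singular, $m\times m$ correlation matrix. The errors are iid $N(0,1-h^2)$, and $X,g,\varepsilon$ are independent. The entries of $g$ are iid from a fixed density with mean 0, variance 1 and a finite fourth moment. We speak of *Gaussian effects* when this density is normal.

The outcome is scaled to unit mean square in the sample, so the vector of scores is

$$u=X^Ty/\|y\|.$$

A *$\chi^2$-estimator* is any measurable function of $(u_1^2,\dots,u_m^2)$. It may depend on $n$ and $\Sigma$. For Gaussian effects, define

$$\mathcal R(n,\Sigma)=\inf_{\hat h^2}\ \sup_{0\le h\le1}\mathrm E(\hat h^2-h^2)^2,$$

where the infimum is over $\chi^2$-estimators. Limits are taken as $m\to\infty$, with $\Sigma=\Sigma_m$ and $n=n_m\to\infty$. The LD scores are $\ell_j=(\Sigma^2)_{jj}\ge1$.

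**Theorem 1.** *Assume model (1) with Gaussian effects.*

1. *If $\mathrm{tr}(\Sigma^2)/m^2\to0$ and $n/m^{3/4}\to\infty$, then $\mathcal R(n,\Sigma)\to0$.*
2. *If $n=O(m)$, there is a sequence of correlation matrices with $\max_j\ell_j\le2$ for which*
$$\liminf\frac{\mathcal R(n,\Sigma)}{\min(1,\,m^{3/2}/n^2)}>0.$$

*Hence $\mathcal R(n,\Sigma)\to0$ for every weakly correlated sequence iff $n/m^{3/4}\to\infty$.*

Part 1 is proved in Section 4 and Part 2 in Section 5. Part 1 allows eigenvalues of any size $o(m)$ and arbitrary eigenvectors. Part 2 shows that bounding the LD scores does not lower the threshold. Under weak correlation $\beta^T\Sigma\beta=h^2+o_p(1)$, so the statements about consistency apply to this conditional FVE as well.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $q_i$. Put $\tau=n/m$ and $T_k=\sum_{i>k}\lambda_i^2$. Weak correlation gives $\lambda_1=o(m)$, and hence, for each fixed $k$,

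$$T_k\ge(m-k\lambda_1)^2/m=m(1-o(1)). \tag{2}$$

Squares and absolute values of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $C$ for constants and $H_p$ for the monic Hermite polynomials.

We shall use the following fact about contiguity twice. Suppose that a latent variable has the same law in two sequences of models, and that given this variable a scalar is normal in both. Suppose also that the difference of the two means and the logarithms of the two variances are $O_p(1)$. Then the log-likelihood ratio is $O_p(1)$ under either model, so the models are mutually contiguous.

**Lemma 1.** *On an extended probability space,*
$$u=e+a\sqrt\tau\,\Sigma g,$$
*where $e\sim N(0,\Sigma)$ is independent of $g$ and $a$ is a random scalar. Moreover:*

1. *Under weak correlation, $a-h=o_p(1)$ uniformly in $h\in[0,1]$.*
2. *If $n=O(m)$, $\mathrm{tr}(\Sigma^2)=O(m)$ and $\limsup h<1$, then the laws of $u$ and $\tilde u=e+h\sqrt\tau\,\Sigma g$ are mutually contiguous.*

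*Proof.* Let $\Lambda=g^T\Sigma g/m$. It has mean 1 and variance $O(\mathrm{tr}(\Sigma^2)/m^2)$. Put $f=Xg/\sqrt{m\Lambda}$ and $c=\Sigma g/\sqrt{m\Lambda}$.

Given $g$, the vector $f$ is standard normal and $y=h\sqrt\Lambda f+\varepsilon$. The rows of $X-fc^T$ are iid $N(0,\Sigma-cc^T)$ and independent of $(f,\varepsilon)$. Therefore $u=Uc+e'$, where $U=f^Ty/\|y\|$ and, given $(g,f,\varepsilon)$, $e'\sim N(0,\Sigma-cc^T)$. Regressing $f$ on $y$ gives

$$U=r\chi+\sqrt{1-r^2}\,\zeta',\qquad r=\Big(\frac{h^2\Lambda}{h^2\Lambda+1-h^2}\Big)^{1/2},$$

where $\chi^2\sim\chi_n^2$, $\zeta'\sim N(0,1)$ and $g$ are independent.

Take an independent $\zeta\sim N(0,1)$, and set $e=e'+\zeta c$ and $a=(U-\zeta)/\sqrt{n\Lambda}$. This gives the representation and Part 1.

The vector $\tilde u$ is obtained by replacing $U$ with $\zeta+h\sqrt{n\Lambda}$. Given $(g,\chi)$, these two scalars are $N(r\chi,1-r^2)$ and $N(h\sqrt{n\Lambda},1)$. In Part 2 we have $\Lambda-1=O_p(m^{-1/2})$, so the means differ by $O_p(1)$, and $\log(1-r^2)=O_p(1)$. The fact above applies. $\square$

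## 3 FVE estimators

**A benchmark that uses the signs.** Let $N=\sum_i(\tau\lambda_i)^2/(1+\tau\lambda_i)^2$ and

$$\hat h^2_{\rm sign}=\frac\tau N\sum_i\frac{(q_i^Tu)^2-\lambda_i}{(1+\tau\lambda_i)^2}.$$

This is an eigenvalue regression in the spirit of Song et al. (2022), and its analysis is routine. By Lemma 1, $N\hat h^2_{\rm sign}=V_0+2aV_1+a^2V_2$. Here $V_0,V_1,V_2$ have means $0,0,N$, and

$$\mathrm{Var}(V_l)\le C\sum_i\frac{(\tau\lambda_i)^{2+l}}{(1+\tau\lambda_i)^4}\le CN.$$

Also $N\ge\min(k,\tau^2T_k)/4$ for every $k$. By (2), the estimator is consistent under weak correlation whenever $n/\sqrt m\to\infty$, for every effect distribution allowed in (1).

The order $\sqrt m$ is the familiar one (Dicker, 2014; Verzelen and Gassiat, 2018), and it cannot be lowered. Indeed, if $\Sigma=I$, the effects are Gaussian and $n=O(\sqrt m)$, the laws $N(0,(1+h^2\tau)I)$ of $\tilde u$ are contiguous for different $h$.

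**The residual variance estimator.** A few leading eigenvectors can add to the mean $\chi^2$ a random amount as large as the signal. Without the signs we cannot project them out of $u$. We remove their squares instead, as in the lifting step of phase retrieval (Candès et al., 2013). This may also remove the signal from the mean, so we recover it from the residual variance. Fourth moments of the scores have been used before to measure polygenicity (O'Connor et al., 2019).

Fix $k\ge0$. Let $\Pi_k$ be the projection on $q_1,\dots,q_k$, and define

$$S=(I-\Pi_k)\Sigma,\qquad M=\tau S^2,\qquad b_j=S_{jj},\qquad d_j=M_{jj},\qquad D=\sum_jd_j=\tau T_k.$$

We use the weights $w_j=1/(\tau\ell_j)$ and the inner product $\langle z,z'\rangle_w=\sum_jw_jz_jz_j'$. Note that $w_jd_j\le1$. Let $P$ be the orthogonal projection, in this inner product, on

$$\mathrm{span}\{b,\ d,\ q_i\circ q_{i'}:\ i,i'\le k\}.$$

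A normal variable $z$ with variance $\sigma^2$ and any mean satisfies $\mathrm{Var}(z^2)=\mathrm E(4\sigma^2z^2-2\sigma^4)$. This suggests the criterion

$$Q(v)=\|(I-P)u^2\|_w^2-\sum_jw_j\{4(b_j+vd_j)u_j^2-2(b_j+vd_j)^2\},$$

which is a quadratic polynomial in $v$. For $\delta\in(0,1)$, set

$$\hat h^2_{k,\delta}=\min\big[1,\ \inf\{v\ge0:\ Q(v)\le\delta^4D/4\}\big]. \tag{3}$$

**An estimator for rapidly decaying spectra.** Estimator (3) needs the eigenvalues after the $k$-th to be spread out. For some spectra, such as $\lambda_i\propto i^{-3/4}$, this fails for every fixed $k$. We shall then denoise the $\chi^2$-statistics at a bounded number of predictors and apply the next lemma. It says that the scale of a Gaussian vector can be read from its absolute values, uniformly over all nonsingular covariance matrices.

**Lemma 2.** *For every $\delta\in(0,1)$ there are $K$ and $\delta_0>0$ with the following property. For every positive definite $K\times K$ matrix $G$ there is a measurable function $F$ such that, if $Z\sim N(0,I_K)$ and $h\in[\delta^2,1]$, then with probability at least $1-\delta$,*
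$$\big|F\big(|G^{1/2}(hZ+z)|\big)-h^2\big|\le\delta\qquad\text{for all }\|z\|\le\delta_0.$$

*Proof.* After division by $\sqrt{G_{jj}}$, the observations are $Y_j=|c_j^T(hZ+z)|$, where $c_1,\dots,c_K$ are linearly independent unit vectors. We treat two configurations, with constants that do not depend on $K$ or $G$.

(a) *Some $L_1$ of the vectors have pairwise inner products at least $1-\gamma_1$.* Number them first, keep only their observations, and let $\Gamma$ be their Gram matrix. Take $F=Y^T\Gamma^{-1}Y/L_1$.

The numbers $c_j^T(hZ+z)$, $j\le L_1$, have a common sign whenever
$$|c_1^TZ|>\max_{j\le L_1}|(c_j-c_1)^TZ|+\delta_0/\delta^2.$$
Since $\|c_j-c_1\|^2\le2\gamma_1$, the probability of this event tends to 1 as $\gamma_1,\delta_0\to0$ with $L_1$ fixed. On the event, $L_1F$ is the squared norm of the projection of $hZ+z$ on a fixed subspace of dimension $L_1$. The conclusion follows by choosing $L_1$ large, and then $\gamma_1$ and $\delta_0$ small.

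(b) *Some $L_2$ of the vectors have pairwise inner products within $\gamma_2$ of a number $\rho\in[0,1-\gamma_1/2]$.* Let $m_2,m_4$ be the second and fourth empirical moments of their observations. We use the moment estimator for the folded normal (Elandt, 1961),
$$F=\frac{m_2-\sqrt{(3m_2^2-m_4)_+/2}}{1-\rho}.$$

Suppose first that $\gamma_2=\delta_0=0$. The observations are then distributed as $|\mu+\sigma Z_j|$, with $\mu=h\sqrt\rho Z_0$, $\sigma^2=h^2(1-\rho)$ and iid standard normal $Z_0,Z_1,\dots$. As $L_2\to\infty$, the moments $m_2$ and $m_4$ approach $\mu^2+\sigma^2$ and $\mu^4+6\mu^2\sigma^2+3\sigma^4$. Thus $F-h^2\to0$ in probability, uniformly in $h$ and $\rho$.

Fix a large $L_2$. The function $F$ and the matrix square root are uniformly continuous on bounded sets, uniformly in $\rho$. Writing $(c_j^TZ)_j=\Gamma^{1/2}Z'$, with $\Gamma$ the Gram matrix and $Z'$ standard normal, we see that the conclusion persists for small $\gamma_2$ and $\delta_0$.

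It remains to show that (a) or (b) occurs. Put $\gamma=\min(\gamma_1,\gamma_2)/2$ and divide $[-1,1]$ into finitely many intervals of length at most $\gamma$. Color each pair $\{j,l\}$ by the interval containing $c_j^Tc_l$. By Ramsey's theorem, if $K$ is large there are $L\ge\max(L_1,L_2,1+1/\gamma)$ vectors whose inner products all lie in one interval $\mathcal I$.

The sum of these vectors has nonnegative squared norm, so $\sup\mathcal I\ge-1/(L-1)\ge-\gamma$. Let $\rho=\max(0,\sup\mathcal I)$. If $\rho>1-\gamma_1/2$ we are in (a), and otherwise we are in (b). $\square$

## 4 Consistency of the estimators

In this section the effects are Gaussian and the constants $C$ are absolute. The scalar $a$ of Lemma 1 depends on $e$ and $g$, so we first replace it by a deterministic $x\in[-2,2]$. Define

$$\mu(x)=\Pi_k(e+x\sqrt\tau\Sigma g),\qquad \eta(x)=(I-\Pi_k)(e+x\sqrt\tau\Sigma g).$$

These are independent Gaussian vectors, and $\eta(x)$ has covariance $B=S+x^2M$. Put

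$$\xi_j(x)=2\mu_j\eta_j+\eta_j^2-B_{jj},\qquad A(x)=\sum_jw_j\big(\xi_j^2-4B_{jj}\xi_j-4B_{jj}\mu_j^2-2B_{jj}^2\big).$$

At $x=a$ we have $u^2=\mu^2+b+a^2d+\xi$, and the first three terms lie in the range of $P$. Hence $\|(I-P)u^2\|_w^2=\|\xi\|_w^2-\|P\xi\|_w^2$. Expanding $Q$, and using $Pd=d$, gives the exact identity

$$Q(a^2-\Delta)=4\Delta\langle d,\mu^2\rangle_w+2\Delta^2\|d\|_w^2+\Big[A-\|P\xi\|_w^2+4\Delta\langle d,P\xi\rangle_w\Big], \tag{4}$$

with $\mu,\xi,A$ evaluated at $a$. The next lemma controls the bracket.

**Lemma 3.** *Suppose that $k=0$ or $\tau\lambda_k\ge1$. Then, for $k\le k'<m$,*

1. $\mathrm E\sup_{|x|\le2}|A(x)|\le C\{(1+\tau^{-2}+\tau^2\lambda_{k+1}^2)T_k\}^{1/2}$.
2. $\mathrm E\sup_{|x|\le2}\|P\xi(x)\|_w^2\le C\tau(T_k-T_{k'})+C(k^2+2)(\tau\lambda_{k'+1}^2+\lambda_{k+1}+\tau^{-1})$.

Both $A(x)$ and $\|P\xi(x)\|_w^2$ are polynomials of degree at most 4 in $x$. By Lagrange interpolation, each supremum is at most $C$ times the sum of the absolute values at $0,\pm1,\pm2$. It therefore suffices to consider a fixed $x$. The assumption on $k$ gives $\Pi_k\Sigma\preceq\tau\Sigma^2$, so $w_j\mathrm E\mu_j^2\le5$.

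*Proof of Part 1.* Write $H_{p,j}=B_{jj}^{p/2}H_p(\eta_j/B_{jj}^{1/2})$, interpreted as 0 if $B_{jj}=0$. Direct expansion gives

$$A=\sum_jw_j\big(4\mu_j^2H_{2,j}+4\mu_jH_{3,j}+H_{4,j}\big).$$

Hermite polynomials of different orders are uncorrelated, and $\mathrm E(H_{p,j}H_{p,l})=p!B_{jl}^p$. Since $\mu$ is independent of $\eta$,

$$\mathrm EA^2\le C\sum_{j,l}\big(B_{jl}^2+\sqrt{w_jw_l}\,|B_{jl}|^3+w_jw_lB_{jl}^4\big)\le C\sum_{j,l}\big(B_{jl}^2+w_jw_lB_{jl}^4\big).$$

Now $w_jw_lS_{jl}^2\le\tau^{-2}$ and $w_jw_lM_{jl}^2\le w_jd_jw_ld_l\le1$. Thus
$$\mathrm EA^2\le C\{(1+\tau^{-2})\mathrm{tr}(S^2)+\mathrm{tr}(M^2)\}.$$
Finally, $\mathrm{tr}(S^2)=T_k$ and $\mathrm{tr}(M^2)\le\tau^2\lambda_{k+1}^2T_k$.

*Proof of Part 2.* Let $W=\mathrm{diag}(w)$. Since $\mathrm{Cov}(\xi)=4\,\mathrm{Cov}(\mu)\circ B+2B\circ B$, we have

$$W^{1/2}\mathrm{Cov}(\xi)W^{1/2}=2W^{1/2}(S\circ S)W^{1/2}+\Gamma_1\circ S+\Gamma_2\circ M, \tag{5}$$

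where
$$\Gamma_1=4W^{1/2}\{\mathrm{Cov}(\mu)+x^2M\}W^{1/2},\qquad \Gamma_2=x^2W^{1/2}\{4\,\mathrm{Cov}(\mu)+2x^2M\}W^{1/2}.$$
These two matrices are positive semidefinite, with diagonal entries at most $C$. The quantity $\mathrm E\|P\xi\|_w^2$ is the trace of (5) multiplied by an ordinary orthogonal projection of rank at most $k^2+2$.

The first matrix in (5) is similar to $2W(S\circ S)$, which has nonnegative entries and row sums $2w_jd_j/\tau$. Its norm is therefore at most $2/\tau$.

For the other two we use Schur's inequality: $\|\Gamma\circ\Gamma'\|\le\max_j\Gamma_{jj}\,\|\Gamma'\|$ for positive semidefinite matrices. It gives $\|\Gamma_1\circ S\|\le C\lambda_{k+1}$. Split $M$ as $\Pi_{k'}M+(I-\Pi_{k'})M$. Then $\Gamma_2\circ M$ splits into two positive semidefinite matrices. The first has trace at most $C\tau(T_k-T_{k'})$, and the second has norm at most $C\tau\lambda_{k'+1}^2$. Adding the four contributions proves the bound. $\square$

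We also need a simple lower bound. Let $Z_j$ be standard normal variables with any dependence, and let $p_j\ge0$ sum to 1. Markov's inequality, applied to $\sum_jp_j1\{|Z_j|<\delta\}$, gives

$$\Pr\Big\{\sum_jp_j\min(1,Z_j^2)<\delta^2/2\Big\}\le2\delta,\qquad 0<\delta<1. \tag{6}$$

### Proof of Part 1 of Theorem 1

It suffices to find, within any subsequence, a further subsequence along which $\mathcal R\to0$. We may therefore assume that $t_i=\lim T_{i+1}/T_i$ exists for every $i\ge0$. Put
$$\alpha_k=1-\prod_{i\ge k}t_i.$$

Call $k$ *admissible* if $k=0$ or $t_{k-1}<1$. In the latter case $\lambda_k^2\sim(1-t_{k-1})T_{k-1}$, so $\tau\lambda_k\to\infty$ by (2).

The assumption $n/m^{3/4}\to\infty$ and (2) give $\tau^4T_k\to\infty$ and $\tau^2T_k\to\infty$. We also have $\lambda_{k+1}^2/T_k\to1-t_k\le\alpha_k$ and $\lambda_{k'+1}^2/T_k\le1/(k'+1-k)$. Divide the bounds of Lemma 3 by $D=\tau T_k$, let $m\to\infty$, and then let $k'\to\infty$. For admissible $k$ this yields

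$$\limsup\frac{\mathrm E\sup_x|A(x)|}D\le C\sqrt{\alpha_k},\qquad \limsup\frac{\mathrm E\sup_x\|P\xi(x)\|_w^2}D\le C\alpha_k. \tag{7}$$

Fix $\delta\in(0,1)$. We construct an estimator whose error is at most $2\delta$ with probability at least $1-C\delta-o(1)$, uniformly in $h$. After truncation to $[0,1]$, this gives $\limsup\mathcal R\le C\delta$, as required. We work on the event $|a|\le2$, whose probability tends to 1 uniformly in $h$.

**Case I: there are admissible $k$ with arbitrarily small $\alpha_k$.** Since $\|d\|_w^2\le D$, the bracket in (4) is bounded in absolute value, for $0\le\Delta\le4$, by
$$\sup_{|x|\le2}\big\{|A|+\|P\xi\|_w^2+16\sqrt D\,\|P\xi\|_w\big\}.$$
By (7), we can choose $k$ so that this is at most $\delta^4D/4$ with probability at least $1-\delta-o(1)$. On that event $Q(a^2)\le\delta^4D/4$.

Next suppose that $\delta\le\Delta\le a^2$. Write $\mu=a\theta+\Pi_ke$, with $\theta=\sqrt\tau\,\Pi_k\Sigma g$. Since $\mu_j^2\ge a^2\theta_j^2/2-(\Pi_ke)_j^2$, the first two terms of (4) sum to at least

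$$2\delta^2\sum_jd_jw_j(\theta_j^2+d_j)-4\sum_jd_jw_j(\Pi_ke)_j^2. \tag{8}$$

The last sum is zero if $k=0$. Otherwise its expectation is at most $D/(\tau\lambda_k)=o(D)$.

By the choice of weights, $w_j(\mathrm E\theta_j^2+d_j)=1$. Writing $\theta_j=(\mathrm E\theta_j^2)^{1/2}Z_j$, we obtain $w_j(\theta_j^2+d_j)\ge\min(1,Z_j^2)$. By (6), the first term of (8) is at least $\delta^4D$ with probability at least $1-2\delta$.

Thus, with probability at least $1-3\delta-o(1)$, we have both $Q(a^2)\le\delta^4D/4$ and $Q(v)\ge\delta^4D/2$ for all $0\le v\le a^2-\delta$. The infimum in (3) then lies in $[a^2-\delta,a^2]$. By Lemma 1, $\hat h^2_{k,\delta}$ has the required accuracy.

**Case II: Case I does not hold.** Then every $t_i<1$. Otherwise the first $k$ with $t_k=1$ would be admissible, and $\lambda_{k+1}^2/T_k\to0$ would give $\alpha_k=0$. So every $k$ is admissible. Also every $\alpha_k=1$, because the tails of a nonzero infinite product tend to 1. It follows that

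$$\lim_{k\to\infty}\ \lim_{m\to\infty}T_k/\lambda_K^2=0\qquad\text{for every fixed }K. \tag{9}$$

Take $K$ and $\delta_0$ from Lemma 2. The integer $k\ge K$ will be chosen below.

*Step 1: denoising.* The vector $\hat z=Pu^2-b$ is a function of the $\chi^2$-statistics, and $\hat z-\mu^2=a^2d+P\xi$. Hence

$$|\hat z_j-\mu_j^2|\le\sqrt{\tau\ell_j}\,R_j,\qquad R_j:=\sqrt{w_j}\sup_{|x|\le2}|x^2d_j+(P\xi(x))_j|. \tag{10}$$

The numbers $\omega_j=d_j+\mathrm ER_j^2$ do not depend on $h$. Interpolation in $x$ and (7) give $\sum_j\omega_j\le CD$ for large $m$.

*Step 2: choosing $K$ predictors.* We use volume sampling (see Avron and Boutsidis, 2013). For a set $J$ of predictors, let $\Psi_J$ be the corresponding principal submatrix of $\Pi_K$. As $\Pi_K$ is a projection of rank $K$, its principal minors of order $K$ sum to 1 and those of order $K-1$ sum to $K$. The cofactor formula gives

$$\sum_{|J|=K,\ \det\Psi_J>0}\det\Psi_J\sum_{j\in J}\omega_j(\Psi_J^{-1})_{jj}\le\sum_j\omega_j\sum_{|J|=K,\ J\ni j}\det\Psi_{J\setminus j}\le K\sum_j\omega_j.$$

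So there is a nonrandom $J$, not depending on $h$, with $\sum_{j\in J}\omega_j(\Psi_J^{-1})_{jj}\le CKD$.

Let $G$ be the submatrix of $\Pi_k\Sigma^2$ on $J$. Since $G\succeq\lambda_K^2\Psi_J$,

$$\frac1\tau\sum_{j\in J}\omega_j(G^{-1})_{jj}\le CK\frac{T_k}{\lambda_K^2}\le\nu. \tag{11}$$

By (9), the last inequality holds for any prescribed $\nu\in(0,1)$ once $k$, and then $m$, is large. Since $G_{jj}(G^{-1})_{jj}\ge1$, (11) also gives $d_j\le\tau G_{jj}$. Consequently $\ell_j=G_{jj}+d_j/\tau\le2G_{jj}$ for $j\in J$.

*Step 3: estimation when $h\ge\delta^2$.* The vector $Z=G^{-1/2}(\Pi_k\Sigma g)_J$ is standard normal, and
$$\tau^{-1}\mathrm E\|G^{-1/2}(\Pi_ke)_J\|^2\le K/(\tau\lambda_k)\to0.$$
Therefore $\mu_J/\sqrt\tau=G^{1/2}\{hZ+o_p(1)\}$.

Put $\gamma=\delta^3/K$. Each $\mu_j/\sqrt{\tau G_{jj}}$ is $N(0,h^2)$ up to $o_p(1)$. So, with probability at least $1-\delta-o(1)$,

$$|\mu_j|\ge\gamma\sqrt{\tau G_{jj}}\ge\gamma\sqrt{\tau\ell_j/2}\qquad\text{for all }j\in J. \tag{12}$$

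Let $Y_j=\sqrt{(\hat z_j)_+/\tau}$. We have $|\sqrt{(\hat z_j)_+}-|\mu_j||\le|\hat z_j-\mu_j^2|/|\mu_j|$. By (10) and (12), we can write $Y=|\mu_J/\sqrt\tau+\pi|$ with $\pi_j^2\le2R_j^2/(\gamma^2\tau)$. Then

$$\|G^{-1/2}\pi\|^2\le K\sum_{j\in J}\pi_j^2(G^{-1})_{jj}\le\frac{2K}{\gamma^2\tau}\sum_{j\in J}R_j^2(G^{-1})_{jj}.$$

By (11), the right side has expectation at most $2K\nu/\gamma^2$. Choose $\nu$, and with it $k$, so that the right side is at most $\delta_0^2/4$ with probability at least $1-\delta$.

We now have $Y=|G^{1/2}(hZ+z)|$ with $\|z\|\le\delta_0$, with probability at least $1-2\delta-o(1)$. Lemma 2 gives $|F(Y)-h^2|\le\delta$ with probability at least $1-3\delta-o(1)$.

*Step 4: small $h$.* Consider the ratio estimator $\tilde h^2=(\|u\|^2-m)/(\tau T_0)$. The variables $\|e\|^2-m$ and $\sqrt\tau\,e^T\Sigma g$ are centered, with variances $2T_0$ and $\tau\,\mathrm{tr}(\Sigma^3)\le\tau T_0^{3/2}$. Both variances are $o(\tau^2T_0^2)$, so

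$$\tilde h^2=h^2\sum_i\frac{\lambda_i^2}{T_0}(q_i^Tg)^2+o_p(1).$$

Report 0 if $\tilde h^2<\delta^3/4$, and report $F(Y)$ otherwise.

- If $h^2\ge\delta$, then by (6) we report 0 with probability at most $2\delta+o(1)$.
- If $h^2\le\delta^4$, then by Markov's inequality we report $F(Y)$ with probability at most $5\delta+o(1)$.
- If $\delta^4\le h^2\le\delta$, both answers have the required accuracy.

This completes the proof. $\square$

If the mean LD score is bounded, then $\prod_it_i>0$ by (2). Only Case I occurs, and estimator (3) suffices.

## 5 Lower bounds

All the lower bounds use the equicorrelated matrix

$$\Sigma_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad 0<\rho\le m^{-1/2},$$

whose LD scores equal $\ell=1+(m-1)\rho^2<2$. For Gaussian effects, the vector $\tilde u$ of Lemma 1 is distributed as $(sZ_0+\sigma Z_j)_{j\le m}$. Here $Z_0,\dots,Z_m$ are iid standard normal and

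$$\sigma^2=1-\rho+h^2\tau(1-\rho)^2,\qquad s^2=\rho+h^2\tau\{2\rho(1-\rho)+m\rho^2\}. \tag{13}$$

We write $\pm\mu$ for the number $\mu$ multiplied by an independent random sign.

### Proof of Part 2 of Theorem 1

Let $\vartheta=\min(1,m^{3/4}/n)$. For a small constant $\kappa>0$, take

$$\rho=\sqrt{\kappa\vartheta/m},\qquad h_0^2=\tfrac12,\qquad h_1^2=\tfrac12(1+\kappa^2\vartheta).$$

Since $\tau\vartheta\le m^{-1/4}$ and $\tau=O(1)$, the corresponding values in (13) satisfy

$$s_i^2\le\kappa m^{-1/4}+O(m^{-1/2}),\qquad 0\le\sigma_1^2-\sigma_0^2\le\kappa s_0^2,\qquad 1\le s_1^2/s_0^2\le1+\kappa^2. \tag{14}$$

Given $\mu=sZ_0$, the $|\tilde u_j|$ are iid copies of $|\pm\mu+\sigma Z_1|$. Put $c^2=\mu^2/(\sigma^2+\mu^2)$. By Mehler's formula, the $\chi^2$-divergence of the law of $\pm\mu+\sigma Z_1$ from $N(0,\sigma^2+\mu^2)$ is

$$\sum_{p=2,4,6,\dots}c^{2p}H_p(1)^2/p!.$$

This series converges for $c^2<1$, and $H_2(1)=0$. It is therefore at most $Cc^8$ when $c^2\le1/2$.

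We may assume $\sigma^2\ge1/2$. By Pinsker's inequality, the two samples of size $m$ are within total variation distance $C\sqrt m\,\mu^4$. This bound is trivial when $c^2>1/2$. Averaging over $\mu$ and using (14), the law of $|\tilde u|$ under $h_i$ is within $C\kappa^2+o(1)$ of the law of

$$(\sigma_i^2+s_i^2Z_0^2)^{1/2}\,(|Z_1|,\dots,|Z_m|).$$

Translation and dilation are continuous in $L^1$. By (14), the distance between the laws of $\sigma_0^2+s_0^2Z_0^2$ and $\sigma_1^2+s_1^2Z_0^2$ thus tends to 0 with $\kappa$, uniformly in $m$. Fix $\kappa$ so that the two laws of $|\tilde u|$ are eventually within distance $1/2$.

If $\mathcal R/\vartheta^2\to0$ along a subsequence, some test of $h_0$ against $h_1$ based on $|u|$ has both error probabilities tending to 0. By Lemma 1 the same holds for $|\tilde u|$, a contradiction. $\square$

When $n$ is of order $m$, this shows that $\chi^2$-estimators have worst-case error of order at least $m^{-1/4}$ for these matrices. The computation in Section 3 gives $\hat h^2_{\rm sign}-h^2=O_p(m^{-1/2})$ for the same matrices.

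The next theorem shows that Part 1 of Theorem 1 needs both a nonlinear estimator and some knowledge of the effect distribution.

**Theorem 2.** *Assume model (1) with $\Sigma=\Sigma_\rho$, $\rho=m^{-1/2}$ and $\sqrt m\le n=O(m)$.*

1. *For Gaussian effects, no estimator $c_0+\sum_jc_ju_j^2$ with nonrandom coefficients is consistent at two different values of $h^2\in(0,1)$.*
2. *No $\chi^2$-estimator is consistent for all the effect distributions*
$$\sqrt m\,\beta_j\sim\tfrac12N(b,\tfrac14)+\tfrac12N(-b,\tfrac14),\qquad 0\le b\le\tfrac12.$$
3. *If $n=O(m^{1-c})$ for some $c>0$, no $\chi^2$-estimator is consistent for all laws of $\sqrt m\,\beta_j$ that are finite mixtures of centered normals with variances in $[1/4,3/4]$.*

*Proof of Part 1.* By Lemma 1, such an estimator would also be consistent when applied to $\tilde u$. A quadratic polynomial $f$ in Gaussian variables satisfies $\mathrm Ef^4\le81(\mathrm Ef^2)^2$ (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, the convergence then holds in $L^2$.

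The mean of the estimator is $c_0+(1+h^2\tau\ell)\sum_jc_j$. Comparing the two values of $h^2$ gives $\tau\ell\sum_jc_j\to1$. The variance is at least that of the conditional mean given $Z_0$, which is

$$2s^4\Big(\sum_jc_j\Big)^2\ge2h^4\tau^2\Big(\sum_jc_j\Big)^2\to h^4/2.$$

This is a contradiction.

*Proof of Part 2.* More generally, let $\sqrt m\,\beta_j$ be the sum of an $N(0,1/4)$ variable and an independent variable $\gamma_j$. Suppose that $\gamma_j$ has a symmetric law $\mathcal L$, with variance $v(\mathcal L)\le1/2$ and all moments finite. Then $h^2=v(\mathcal L)+1/4$.

Evaluate $\sigma$ and $s$ in (13) with $1/4$ in place of $h^2$, and put $\phi=\sqrt\tau(1-\rho)$. We can write

$$\tilde u_j=\phi(\gamma_j+\mu)+\sigma Z_j,\qquad \mu=\frac\rho{1-\rho}\sum_i\gamma_i+\frac s\phi Z_0.$$

Here $\rho\sum_i\gamma_i=O_p(1)$. Also $s/\phi$ is bounded away from 0 and $\infty$, because $\rho\le\tau$. By the contiguity fact of Section 2, we may replace $\mu$ with a standard normal variable independent of $\gamma$.

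Given $\mu$, the $|\tilde u_j|$ are then iid copies of $|\phi(\gamma_1\pm\mu)+\sigma Z_1|$. Call their joint law $P_{\mathcal L,\mu}$. Consistency at $\mathcal L$ implies that, for every $\delta>0$,

$$\int_0^1P_{\mathcal L,\mu}\big\{|\hat h^2-v(\mathcal L)-\tfrac14|>\delta\big\}\,d\mu\to0. \tag{15}$$

Take $\mathcal L$ to be the law of $\pm b$. Then $P_{\mathcal L,\mu}$ is unchanged when $b$ and $\mu$ are exchanged. By (15) and dominated convergence, the integral over $(b,\mu)\in[0,1/2]^2$ of

$$P_{\mathcal L,\mu}\{|\hat h^2-b^2-\tfrac14|>\delta\}+P_{\mathcal L,\mu}\{|\hat h^2-\mu^2-\tfrac14|>\delta\}$$

tends to 0. But this sum is at least 1 whenever $|b^2-\mu^2|>2\delta$. For small $\delta$ this is a contradiction.

*Proof of Part 3.* We use moment matching (see Wu and Yang, 2020). Choose $p\ge1$ with $m\tau^{p+1}\to0$. Consider the mixtures of $N(0,i/(2p))$, $i=0,\dots,p$, with positive weights.

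The moments of orders $2,4,\dots,2p$ are related to the weights by a Vandermonde system, and to the cumulants of the same orders by a triangular change of variables. So these cumulants $\theta=(\theta_1,\dots,\theta_p)$ parametrize the mixtures and range over an open set $\Theta\subset\mathbb R^p$. Write $\mathcal L_\theta$ for the corresponding mixture.

Let $\psi(\mu)$ be the same cumulants for $\pm\mu$, so that $\psi_1(\mu)=\mu^2$ and $\psi(0)=0$. Choose a ball $\Theta_0$ and $\mu_0\in(0,1)$ such that $\theta-\psi(\mu)\in\Theta$ for $\theta\in\Theta_0$ and $0\le\mu\le\mu_0$. Put

$$P'_{\theta,\mu}=P_{\mathcal L_{\theta-\psi(\mu)},\,\mu}.$$

Under this law, the first $2p+1$ moments of $\gamma_1\pm\mu$ depend only on $\theta$, and the moment of order $2p+2$ is bounded. A normal density shifted by $x$ differs in $L^1$ from its Taylor polynomial of degree $2p+1$ in $x$ by at most $C_p(x/\sigma)^{2p+2}$. Summing over the $m$ coordinates, we get

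$$\|P'_{\theta,\mu}-P'_{\theta,\mu'}\|_{TV}\le C_p\,m\tau^{p+1}\to0.$$

By (15), dominated convergence and the substitution $\theta\mapsto\theta-\psi(\mu)$, the function
$$f(\theta,\mu)=P'_{\theta,\mu}\{|\hat h^2-\theta_1+\mu^2-\tfrac14|>\delta\}$$
has integral tending to 0 over $\Theta_0\times[0,\mu_0]$. But $f(\theta,\mu)+f(\theta,\mu')\ge1-o(1)$ whenever $|\mu^2-\mu'^2|>2\delta$. For small $\delta$, integrating over $(\theta,\mu,\mu')$ gives a contradiction. $\square$

Weak correlation and distributed effects hold in all three parts of Theorem 2. When $n$ is of order $m$, these examples therefore have a well-defined heritability that the signed scores estimate consistently. In Part 2, squaring the scores makes this impossible.

**A comment about the LD information.** Once $\Sigma$ is known, an independent reference panel carries no information about $h^2$. By conditioning on the panel, the lower bounds also cover estimators that use one.

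They do not cover LD computed in the study sample. If $X^TX$ is released, then $u$ is known to lie in its range. For generic $X$ and $m\ge2n-1$, the vector $|u|$ then determines $u$ up to a common sign (Balan et al., 2006).

Part 1 of Theorem 1 uses the exact eigenvectors of $\Sigma$ and gives no rate. We have not proved it for an estimated $\Sigma$, for non-Gaussian predictors, or for predictors standardized in the sample.
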